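\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\begin{document}

\title{The Exact Cost of Limiting Error Propagation for Self-Synchronizing Codes on a Degraded Wiretap Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Independent uniform messages are sent over a degraded wiretap channel, one per slot, and each must be individually secret. Using previous messages as keys attains the Shannon capacity $C$, but a lost slot then spoils later messages. We require the receiver to decode from the last $M$ slots, and to resume decoding $q$ slots after a burst of at most $B$ lost slots. We find the capacity for all $M>B+q$, under both weak and strong secrecy. If one input distribution attains both $C$ and the secrecy capacity $R_s>0$, then $C$ is attained exactly when $q\geq C/R_s$. For smaller $q$ the loss of rate is asymptotic to $4B(C-qR_s)/M^2$ as $M\to\infty$.
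\end{abstract}

\section{Introduction}
Information theoretic secrecy began with Shannon \cite{shannon}, whose cipher spends a fresh key on every message. Wyner \cite{wyner} replaced the key by the extra noise at the eavesdropper, and \cite{ck} extended this to general broadcast channels. The price is that the rate falls from the Shannon capacity $C$ to the secrecy capacity $R_s$.

This price disappears if each of several independent messages has to be secret only individually. This was shown for block codes in \cite{kyo}, and \cite{hm} treats dependent and non-uniform messages. In \cite{sps} the messages are sent slot by slot, each serves as the key for the next, and the rate reaches $C$ after about $C/R_s$ slots. A key buffer that protects several recent messages jointly was added in \cite{ss}.

The authors of \cite{sps} point out that errors propagate along their chain of keys, and they propose to restart the chain from time to time. A restart every $M$ slots lowers the average rate by order $1/M$, and a lost slot can still destroy every message up to the next restart.

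Recovery from losses has been studied in other settings. Self-synchronizing stream ciphers \cite{maurer} decrypt from a window of recent ciphertext, and self-healing key distribution \cite{staddon} recovers lost session keys. Both rely on secrets shared in advance. Streaming codes \cite{ms} repair a burst of erasures within a deadline, and a wiretap version appears in \cite{fab}. In \cite{ekt} a Markov source is compressed, without secrecy, so that decoding resumes a fixed time after a burst. We borrow this way of measuring error propagation. In \cite{abm} loss of synchronization is turned against the eavesdropper, while acknowledgements keep the receiver in step.

Here we determine how far error propagation can be reduced, by any code, in the setting of \cite{sps}. As with restarts, Bob depends only on the last $M$ slots. He must also decode again from the $q$th slot after a burst of at most $B$ lost slots. We give a single-letter formula for the capacity of every degraded channel under these requirements. We know of no earlier bound for this problem.

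To describe the answer, suppose one input distribution attains both $C$ and $R_s>0$. Then at rate $C$ a loss must be allowed to propagate over $C/R_s$ slots, however large $M$ is. On the other hand, propagation can be removed entirely at a cost of order $1/M^2$. For a single lost slot and no propagation the capacity is
\begin{equation}\label{simple}
C-\frac{C-R_s}{\lfloor M^2/4\rfloor},
\end{equation}
provided $M\geq3$ and $\lceil M/2\rceil\geq C/R_s-1$.

Our code uses staggered parity checks, as streaming codes do, but they protect the key and not the lost messages. Within a slot it hides two functions of one codeword index, which is the idea of \cite{kyo}. The converse shows that a key which survives a burst forces the slots to be dependent, and it bounds how much key a given dependence can supply. One step is a shift-invariant analogue of Han's inequality \cite{han}.

Section II sets up the model. Section III states the capacity and proves achievability and the converse. Section IV treats the Gaussian channel, and Section V concludes.

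On notation: logarithms are binary, $(x)^+=\max(x,0)$, and $[a,b]$ is a set of consecutive integers. The $n$-vectors of slot $k$ are $X_k,Y_k,Z_k$, and $Y_A=(Y_k:k\in A)$. Distance between distributions means total variation distance.

\section{Channel Model and Problem Statement}
Alice is connected to Bob and Eve by a discrete memoryless degraded channel $p(y|x)p(z|y)$. There is no feedback and no shared key. For an input distribution $p$ put
\begin{equation}
I_p=I(X;Y),\quad E_p=I(X;Y|Z)=I_p-I(X;Z).
\end{equation}
Both are concave and continuous in $p$. Their maxima are $C$ and $R_s$.

A slot consists of $n$ channel uses. Fix positive integers $M,B,q$ with
\begin{equation}
N\triangleq M-B-q\geq1 .
\end{equation}
Each slot $k\geq M$ has a message $W_k$. The messages are independent, and $W_k$ is uniform on a set of size $2^{nR_k+o(n)}$. The rate $R$ is the limit of the averages of the $R_k$. We let $R_k$ vary so that the converse also covers codes that slow down periodically.

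\subsection{Encoder}
The encoder is any random map from the messages to the channel inputs. In the converse it may know all the messages in advance. The encoder that we construct is causal.

\subsection{Decoder}
A \textit{burst} for slot $k$ is a set $D$ of at most $B$ consecutive slots in $[k-M+1,k-q]$. For every $k\geq M$ and every such $D$, Bob has a decoder
\begin{equation}
\widehat W_k=\phi_{k,D}\left(Y_{[k-M+1,k]\setminus D}\right).
\end{equation}
Thus Bob knows which slots he has lost, and Alice does not. An isolated burst costs the messages of its own slots and at most $q-1$ more. The case $q=1$ means no error propagation.

The window makes the code \textit{self-synchronizing}: a receiver who joins late, or whose memory is corrupted, is back in step after $M$ slots. This requirement matters. A receiver who could keep one key intact forever could reuse it in every slot.

\textit{Definition 1}: A rate $R$ is achievable if there is a sequence of codes of rate $R$ such that, for all fixed $T\geq k\geq M$, every decoder $\phi_{k,D}$ has vanishing error probability and
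\begin{equation}\label{leak}
\tfrac1n I(W_k;Z_{[1,T]})\to0
\end{equation}
as $n\to\infty$. Secrecy is \textit{strong} if (\ref{leak}) holds without the factor $1/n$. The supremum of the achievable rates is $C(M,B,q)$.

Condition (\ref{leak}) is the secrecy criterion of \cite{sps}. Eve loses no slots and has unlimited memory.

\section{Capacity with Limited Error Propagation}
Take the two sequences
\begin{equation}\label{lists}
1,2,3,\ldots\quad\text{and}\quad 1+\tfrac qB,\;2+\tfrac qB,\;3+\tfrac qB,\ldots
\end{equation}
Repeat every term of each sequence $B$ times, and merge the results into one sorted list $d_1\leq d_2\leq\cdots$. Define
\begin{equation}
\Phi(E,\rho)=qE+\sum_{i=1}^{N}\min\{E,\;d_i\rho\}.
\end{equation}

\begin{thm}\label{main}
$C(M,B,q)$ is the largest $R$ for which some input distribution $p$ satisfies
\begin{equation}\label{cap}
R\leq I_p\quad\text{and}\quad R\leq\Phi(E_p,\,I_p-R).
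\end{equation}
Every smaller rate is achievable with a causal encoder, the same rate in all slots $k\geq M$, and strong secrecy.
\end{thm}

Here $\rho=I_p-R$ is the rate left for redundancy. The proof shows that $\Phi(E_p,\rho)$ is the amount of secret material which Bob can be sure to find in his window.

\textit{Proof of Achievability}: We first build the stream of symbols from which the keys are taken.

\begin{lem}\label{stream}
There is a finite field $\mathbb F$ of size $2^\nu$, depending only on $M,B,q$, with the following property. For all integers $s\geq r\geq0$ with $B\mid r$ there is a random sequence $S_1,S_2,\ldots$ in $\mathbb F^s$ such that:

(a) For $k\geq M$, $S_k=(A_k,\Gamma_k)$, where $A_k\in\mathbb F^{s-r}$ is uniform and independent of $S_{[1,k-1]}$, and $\Gamma_k\in\mathbb F^r$ is a linear function of $A_k$ and $S_{[1,k-1]}$.

(b) Every $S_k$ is uniform on $\mathbb F^s$.

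(c) For $k\geq M$ there is a list of at least $\Phi(s,r)$ jointly uniform symbols of $S_{[k-M+1,k]}$, beginning with $A_k,\Gamma_k$, which can be computed from $S_{[k-M+1,k]\setminus D}$ for every burst $D$.
\end{lem}

\textit{Proof}: We start with $r=B$ and $s=h$, where $B\leq h\leq Bd_N$.

\textit{Step 1: The parity checks.} Write $(\sigma,j)$ for symbol number $\sigma\in[0,h-1]$ of slot $j$. Let
\begin{itemize}
\item $a_\sigma$ be the largest element of $\{0,B,2B,\ldots\}$ not exceeding $\sigma$;
\item $b_\sigma$ be the largest element of $\{0,q+B,q+2B,\ldots\}$ not exceeding $h-1-\sigma$.
\end{itemize}
We claim that
\begin{equation}\label{fit}
a_\sigma+b_\sigma\leq M-h-1 .
\end{equation}
Let $n_1$ and $n_2$ count the entries with $Bd_i<h$ that come from the first and the second sequence in (\ref{lists}). Then $h\leq n_1+B$ and $h\leq n_2+q+B$. Also $n_1+n_2\leq N-1$, because $h\leq Bd_N$. If $b_\sigma=0$, add $a_\sigma\leq n_1$ to $h\leq n_2+q+B$. If $b_\sigma>0$, then $a_\sigma+b_\sigma$ has the form $q+mB$ with $m\geq1$ and is less than $h$. Hence it is at most $q+n_2$, and we add $h\leq n_1+B$. Both cases give (\ref{fit}).

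For each $g\geq1$ we impose a \textit{group} of $B$ homogeneous linear checks on the symbols $(\sigma,j)$ with
\begin{equation}\label{support}
g+a_\sigma\leq j\leq g+M-h-b_\sigma .
\end{equation}
For now the coefficients are indeterminates. They repeat with period $M$ in $g$ and are otherwise distinct.

Group $g$ starts in slot $g$, where it involves the symbols $0,\ldots,B-1$. It ends in slot $g+M-h>g$, where it involves at least the symbols $h-B,\ldots,h-1$. Call these two $B\times B$ coefficient matrices its \textit{end matrices}.

\textit{Step 2: Repairing a burst.} Renumber the slots and groups so that the window is $[1,M]$. It contains exactly the groups $1,\ldots,h$. Call a symbol \textit{covered} if it occurs in one of them. By (\ref{fit}) and (\ref{support}), this means $a_\sigma<j\leq M-b_\sigma$. Such a symbol occurs in the groups $[\alpha,\beta]\cap[1,h]$, where
\begin{equation}
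\alpha=j-M+h+b_\sigma,\qquad\beta=j-a_\sigma .
\end{equation}

It suffices to consider a burst $[j_0+1,j_0+B]$ with $j_0+B\leq M-q$. We show that its covered symbols can be matched to distinct checks in which they occur. Each symbol occurs in an interval of groups. So by Hall's theorem it is enough to show that each $[g_1,g_2]\subseteq[1,h]$ contains the intervals of at most $B(g_2-g_1+1)$ of these symbols. There are three cases.

If $[g_1,g_2]=[1,h]$, the bound holds because the burst has only $Bh$ symbols.

If $g_2<h$, the symbols in question have $\beta\in[g_1,g_2]$. The value of $\beta$ fixes $j$ modulo $B$, hence $j$, and hence $a_\sigma$. So each value is taken by at most $B$ symbols.

If $g_2=h$ and $g_1>1$, the symbols have $\alpha\in[g_1,h]$. Put $w=j_0-M+h$, so that $w+B+q\leq h$. The symbols with $b_\sigma=0$ have $\alpha\in[w+1,w+B]$, with at most $B+q$ symbols for each value. The others have $\alpha>w+B+q$, with at most $B$ for each value, as in the previous case. No symbol has $\alpha\in[w+B+1,w+B+q]$. If $[g_1,h]$ meets $[w+1,w+B]$, then it contains all of these $q$ unused values, and they absorb the total excess of at most $Bq$.

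Thus the matching exists. The corresponding minor of the check matrix is a nonzero polynomial, since its nonzero entries are distinct indeterminates \cite{edmonds}. By periodicity there are finitely many such minors and finitely many end matrices. Over a large enough field we can therefore fix the coefficients so that all these determinants are nonzero. Then every covered symbol can be recovered after any burst.

\textit{Step 3: Counting independent symbols.} Generate the slots in order. If a group ends in the current slot, solve its checks for the last $B$ symbols. Draw all other symbols uniformly and independently. This gives (a). It also makes $S_{[1,k]}$ uniform on the solutions of the groups that end by slot $k$.

Every linear relation among these symbols is therefore a combination of such checks. If $g$ is the first group used in a nonzero combination, then the combination involves slot $g$, because the first end matrix is invertible. Since $g<k$, no relation involves $S_k$ alone, which is (b). For the same reason, the relations among the symbols of a window are spanned by the $Bh$ checks inside it.

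Call a symbol of the window \textit{usable} if it is covered or lies in the last $q$ slots. Usable symbols are available after every burst. The number of other symbols is at most
\begin{align}
&\sum_\sigma\left[a_\sigma+(b_\sigma-q)^+\right]\nonumber\\
&\quad=B\sum_{m\geq1}\left[(h-mB)^++(h-q-mB)^+\right]\nonumber\\
&\quad=\sum_{i=1}^N(h-Bd_i)^+,
\end{align}
where the last step uses $h\leq Bd_N$. Hence the usable symbols have rank at least
\begin{equation}
hM-Bh-\sum_{i=1}^N(h-Bd_i)^+=\Phi(h,B).
\end{equation}
Extending the symbols of $S_k$ to a maximal independent set of usable symbols gives (c).

\textit{Step 4: General $s$ and $r$.} Run $r/B$ independent copies of this construction. Choose their sizes $h_l\in[B,Bd_N]$ to differ by at most one and to have sum $\min(s,rd_N)$. Fill the remaining positions of each slot with independent uniform symbols. Each such position contributes its last $q$ symbols to the list. Since $Bd_i$ is an integer,
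\begin{equation}
\sum_l\min(h_l,Bd_i)=\min(s,rd_i),\qquad i\leq N .
\end{equation}
The combined list therefore has at least $\Phi(s,r)$ symbols. \hfill$\square$

\smallskip
Now let $p$ and $R^*$ satisfy (\ref{cap}), and let $0<R<R^*$. Then $E_p>0$. Put $\rho=\min(I_p-R^*,E_p)$. Since all $d_i\geq1$, we have $\Phi(E_p,\rho)\geq R^*$. For small $\delta>0$ set
\begin{align}
s&=\left\lfloor\frac{n(1-\delta)E_p}{\nu}\right\rfloor,\quad
r=B\left\lfloor\frac{n(1-\delta)\rho}{\nu B}\right\rfloor,\nonumber\\
v&=\left\lceil\frac{n(I_p-E_p+\delta E_p/2)}{\nu}\right\rceil,\quad
\mu=\left\lceil\frac{nR}{\nu}\right\rceil .
\end{align}
If $\delta$ is small enough and $n$ is large, then
\begin{equation}\label{room}
\mu\leq s-r+v,\qquad\mu\leq\Phi(s,r).
\end{equation}

In slot $k\geq M$, Alice appends private uniform symbols to $W_k\in\mathbb F^\mu$ to obtain $(A_k,U_k)\in\mathbb F^{s-r}\times\mathbb F^v$. She computes $S_k=(A_k,\Gamma_k)$ as in Lemma \ref{stream}. The key $K_k$ consists of the $v$ entries that follow $A_k$ in the list of part (c), completed with zeros if the list ends first. She sets
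\begin{equation}
V_k=U_k+K_k
\end{equation}
and sends the codeword with index $(S_k,V_k)$. For $k<M$ she generates $S_k$ and an independent uniform $V_k$ privately. The $U_k$ are independent of the whole sequence $(S_j)$. Hence the $V_k$ are i.i.d., uniform and independent of that sequence.

The message $W_k$ is the first $\mu$ coordinates of $(A_k,V_k-K_k)$. Write $W_k=(W_k',W_k'')$, where $W_k'$ has $\min(\mu,s)$ coordinates. As $K_k$ begins with $\Gamma_k$, we have $W_k'=\Lambda(S_k,V_k)$ for a fixed surjective linear map $\Lambda$ of rank at most $s$. By (\ref{room}), the coordinates of $W_k''$ are masked by list entries that come after $S_k$. Thus
\begin{equation}\label{mask}
W_k''\text{ is uniform and independent of }(S_k,V_k,Z_k).
\end{equation}

To choose the codebook, draw $|\mathbb F|^{s+v}$ codewords independently from $p^n$. The rate tends to $I_p-\delta E_p/2$, so Bob's expected error probability for a uniform index $(S,V)$ vanishes.

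For Eve we use the soft covering lemma \cite{hayashi,cuff}. If one of $L$ independent random codewords is chosen uniformly, then for every $\gamma$ the expected distance of her output distribution from $p_Z^n$ is at most
\begin{equation}\label{soft}
\Pr\left\{\log\frac{p(Z^n|X^n)}{p_Z^n(Z^n)}>\gamma\right\}+\frac12\sqrt{2^\gamma/L}.
\end{equation}
Each fibre of $(S,V)\mapsto S$, and each fibre of $\Lambda$, has at least $|\mathbb F|^v$ elements. With $\gamma=n(I_p-E_p+\delta E_p/4)$, the Chernoff bound makes (\ref{soft}) exponentially small. By Markov's inequality there is a codebook with vanishing error probability for which both $(S,Z^n)$ and $(\Lambda(S,V),Z^n)$ are within $\epsilon_n=2^{-cn}$ of the product of a uniform distribution and $p_Z^n$. Here $c>0$ is a constant. We use this codebook in every slot.

Bob decodes the indices of the slots that he has, recovers the list of part (c), and subtracts $K_k$. Every index is uniform by part (b), so a union bound over $M$ slots shows that his error probability vanishes.

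For the leakage, fix $T\geq k$. Given $(S_{[1,T]},V_k,Z_k)$, which determines $W_k$, the outputs $Z_j$ with $j\neq k$ are independent, and the distribution of $Z_j$ depends only on $S_j$. Replacing them all by independent samples from $p_Z^n$ changes the joint distribution by at most $(T-1)\epsilon_n$. By (\ref{mask}) and the choice of codebook, replacing $Z_k$ as well costs at most $\epsilon_n$.

Hence $(W_k,Z_{[1,T]})$ is within $2T\epsilon_n$ of the product of its marginals. So $W_k$ can be coupled to a uniform variable, independent of $Z_{[1,T]}$, from which it differs with probability at most $2T\epsilon_n$. For large $n$, Fano's inequality gives
\begin{equation}
I(W_k;Z_{[1,T]})\leq2T\epsilon_n\mu\nu+H_2(2T\epsilon_n)\to0,
\end{equation}
where $H_2$ is the binary entropy. This is strong secrecy, and it holds even if $T$ grows like $2^{cn/2}$. \hfill$\square$

\smallskip
\textit{Proof of Converse}: We first bound the dependence between a few slots and the rest of a window. Let $\Omega=[1,M]$. For a set function $f$ write $f(G|A)=f(G\cup A)-f(A)$, and for $G\subseteq D\subseteq\Omega$ put
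\begin{equation}
J(G,D)=f(G)-f(G\,|\,\Omega\setminus D).
\end{equation}

\begin{lem}\label{dep}
Let $f$ be a monotone, submodular, shift-invariant function on the finite subsets of $\mathbb Z$. Suppose $f(\emptyset)=0$, $f(\{0\})\leq I$, and $f([1,L])\geq LR$ for all $L$. Put $\rho=I-R$.

(a) If $G\subseteq\Omega$ is an interval ending at $u$, then $J(G,G)\leq u\rho$.

(b) Let $D\subseteq\Omega$ be an interval of length $B$ ending at $M-t$, and let $G$ be its last $b$ elements. Then $J(G,D)\leq b(1+t/B)\rho$.
\end{lem}

\textit{Proof}: The increments $f([1,L])-f([1,L-1])$ are nonincreasing, and all their running averages are at least $R$. So every increment is at least $R$. By submodularity and shift invariance, $f(\{j\}|A)\geq R$ whenever $A$ lies entirely on one side of $j$. The chain rule then gives
\begin{equation}\label{oneside}
f(G|A)\geq|G|R
\end{equation}
whenever $A$ lies on one side of the interval $G$. Also $f(G|A)\leq f(G)\leq|G|I$ for all $G$ and $A$.

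For (a), let $A=[u+1,M]$. Then
\begin{align}
f(G|\Omega\setminus G)&=f([1,u]\,|\,A)-f([1,u]\setminus G\,|\,A)\nonumber\\
&\geq uR-(u-|G|)I=|G|I-u\rho .
\end{align}

For (b), let $F=[M-t+1,M]$, and let $A$ be an interval that ends just before $D$. In the same way,
\begin{align}
f(D|A\cup F)&=f(D\cup F|A)-f(F|A)\nonumber\\
&\geq BI-(B+t)\rho .\label{whole}
\end{align}
Define the decreasing limits
\begin{equation}
e(g,m)=\lim_{L\to\infty}f\bigl(\{0\}\,\big|\,[-L,-g-1]\cup[1,m]\bigr).
\end{equation}
By submodularity, $e(g,m)$ is nondecreasing in $g$ and nonincreasing in $m$. Expand the left side of (\ref{whole}) by the chain rule from right to left, and let $A$ grow. This gives
\begin{equation}
\sum_{i=0}^{B-1}e(B-1-i,\,t+i)\geq BI-(B+t)\rho .
\end{equation}
The terms are nonincreasing in $i$, so the first $b$ of them sum to at least $bI-b(1+t/B)\rho$. Their sum is the limit of $f(G|A\cup F)$, which is at most $f(G|\Omega\setminus D)$. As $f(G)\leq bI$, part (b) follows. \hfill$\square$

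\smallskip
Now take any sequence of codes that achieves $R$. For a finite set $A$ of slots let
\begin{equation}
\psi_n(A)=\frac1nI(X_A;Y_A)=\frac1n\Bigl[H(Y_A)-\sum_{j\in A}H(Y_j|X_j)\Bigr].
\end{equation}
This function is monotone, submodular and at most $|A|C$. For disjoint $G$ and $A$,
\begin{equation}\label{mi}
\tfrac1nI(Y_G;Y_A)=\psi_n(G)-\psi_n(G|A).
\end{equation}
Let $p_{j,n}$ be the input distribution averaged over the $n$ uses in slot $j$. Pass to a diagonal subsequence on which $\psi_n(A)\to\psi(A)$ and $p_{j,n}\to p_j$ for all $A$ and $j$. Then take a diagonal subsequence of $T\to\infty$ on which all the limits
\begin{equation}\label{avg}
f(A)=\lim\frac1T\sum_{k\leq T}\psi(A+k),\quad p=\lim\frac1T\sum_{j\leq T}p_j
\end{equation}
exist. Here $A$ ranges over the finite subsets of $\mathbb Z$, the sums start at $1$, and the finitely many undefined terms are omitted.

The function $f$ is monotone, submodular and shift-invariant, and $f(\{0\})\leq I_p$ by concavity. Fano's inequality gives $\psi([1,T])\geq\sum_{k=M}^TR_k$. Cover $[1,T]$ by intervals of length $L$ at each of the $L$ possible offsets. Subadditivity gives
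\begin{equation}
L\,\psi([1,T])\leq\sum_{k=0}^{T-1}\psi([1,L]+k)+L^2C .
\end{equation}
Hence $f([1,L])\geq LR$. In particular $R\leq I_p$, and Lemma \ref{dep} applies with $\rho=I_p-R$.

Next fix $k$, write $W=W_k$, and renumber its window as $\Omega$. We use two estimates. First, for $A\subseteq\Omega$, secrecy gives
\begin{align}
I(W;Y_A)&\leq I(W;Z_A)+I(X_A;Y_A|Z_A)\nonumber\\
&\leq n\sum_{j\in A}E_{p_j}+o(n).\label{sec}
\end{align}
Second, let $D$ be a burst, $G\subseteq D$ and $A\subseteq\Omega\setminus D$. Since $W$ is decodable from $Y_{\Omega\setminus D}$,
\begin{align}
I(W;Y_G|Y_A)&\leq I(Y_{\Omega\setminus D};Y_G|Y_A)+H(W|Y_{\Omega\setminus D})\nonumber\\
&\leq I(Y_{\Omega\setminus D};Y_G)+o(n).\label{rel}
\end{align}

Fix integers $x,y\geq0$ with $x+y\leq N$. Divide $\Omega$, from left to right, into five intervals $\Omega_1,\ldots,\Omega_5$ of lengths
\begin{equation}
x,\quad N-x-y,\quad B,\quad y,\quad q .
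\end{equation}
As $\Omega_3$ is a burst, $nR_k\leq I(W;Y_{\Omega\setminus\Omega_3})+o(n)$. Expand this mutual information by the chain rule in the following order.
\begin{enumerate}
\item Take $\Omega_2\cup\Omega_5$ and apply (\ref{sec}).
\item Take $\Omega_4$ from right to left in pieces $G$ of length $B$, the last of which may be shorter. Apply (\ref{rel}) with $D$ the interval of length $B$ that has the same right end as $G$. Since $D\subseteq G\cup\Omega_3$, it avoids all the slots taken earlier.
\item Take $\Omega_1$ in pieces $G$ of length at most $B$ that end at $x,x-B,x-2B,\ldots$ Apply (\ref{rel}) with $D=G$.
\end{enumerate}
Divide by $n$, let $n\to\infty$, and average over $k$ as in (\ref{avg}). By concavity, item 1 contributes at most $(q+N-x-y)E_p$. By (\ref{mi}), each piece contributes at most $J(G,D)$.

The $m$th piece of $\Omega_4$ has $t=q+(m-1)B$. By Lemma \ref{dep}(b) it contributes at most $(m+q/B)\rho$ for each of its slots. By Lemma \ref{dep}(a) the pieces of $\Omega_1$ contribute at most $\rho\sum_{m\geq0}(x-mB)^+=\rho\sum_{j=1}^x\lceil j/B\rceil$. Therefore
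\begin{align}
R\leq{}&(q+N-x-y)E_p+\rho\sum_{j=1}^x\left\lceil\frac jB\right\rceil\nonumber\\
&+\rho\sum_{j=1}^y\left(\left\lceil\frac jB\right\rceil+\frac qB\right).\label{xy}
\end{align}
The distribution $p$ does not depend on $x$ and $y$. Choose them to be the numbers of entries among $d_1,\ldots,d_N$ with $d_i\rho<E_p$ that come from the first and the second sequence in (\ref{lists}). Then the right side of (\ref{xy}) equals $\Phi(E_p,\rho)$. This proves (\ref{cap}) and the theorem. \hfill$\square$

\begin{cor}\label{gap}
$C(M,B,q)=C$ if and only if $qE_p\geq C$ for some capacity-achieving $p$. Suppose further that one input distribution attains both $C$ and $R_s>0$, and that $qR_s<C$. Put
\begin{equation}
\Delta=\frac{C-qR_s}{1+d_1+\cdots+d_N}.
\end{equation}
If $d_N\Delta\leq R_s$, then $C(M,B,q)=C-\Delta$. For fixed $B$ and $q$, as $M\to\infty$,
\begin{equation}\label{law}
C-C(M,B,q)\sim\frac{4B(C-qR_s)}{M^2}.
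\end{equation}
\end{cor}

\textit{Proof}: Setting $R=C$ in (\ref{cap}) forces $I_p=C$, and $\Phi(E_p,0)=qE_p$. This is the first claim. Under the further assumption, the common maximizer is optimal because $\Phi$ is monotone. If $d_N\Delta\leq R_s$, then $\Phi(R_s,\Delta)=C-\Delta$, which identifies the largest solution of (\ref{cap}). Finally $d_i=i/(2B)+O(1)$. So the denominator of $\Delta$ is $M^2/(4B)+O(M)$, and $d_N\Delta\to0$. \hfill$\square$

For $B=q=1$ the list is $1,2,2,3,3,\ldots$ Thus $d_N=\lfloor M/2\rfloor$ and $1+d_1+\cdots+d_N=\lfloor M/2\rfloor\lceil M/2\rceil$, which gives (\ref{simple}).

\textit{Comment}: Under the same assumptions, (\ref{law}) remains true if the $B$ lost slots may lie anywhere in $[k-M+1,k-q]$. The converse applies because this requirement is stronger.

For achievability, let $h=\lfloor(M+1)/2\rfloor>B+q$. In Lemma \ref{stream}, replace each copy by $h$ independent symbol streams. Cut each stream into systematic $[h,h-B]$ Reed--Solomon codewords, and start the codewords of the $h$ streams in slots $1,\ldots,h$ respectively. Earlier symbols are left uncoded. Each slot $k\geq M$ then has $B$ check symbols per copy, and each window contains a complete codeword of every stream.

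So for $s\geq rh/B$ the lemma holds for any $B$ losses, with a list of at least $qs+rh(h-B-q)/B$ symbols. The rest of the proof is unchanged, with
\begin{equation}
\rho=\frac{C-qR_s}{1+h(h-B-q)/B}.
\end{equation}
For large $M$ we have $\rho h/B<R_s$, so all rates below $C-\rho$ are achievable. This matches (\ref{law}).

\section{Examples}
\subsection{Gaussian Wiretap Channel}
Let Bob and Eve see additive white Gaussian noise of variances $\sigma_b^2<\sigma_e^2$, and let the expected power in each slot be at most $P$. Only the marginal channels matter, so we may take Eve's channel to be physically degraded. The Gaussian input maximizes both $I(X;Y)$ and $I(X;Y|Z)$ \cite{lh}, with
\begin{equation}
C=\tfrac12\log\Bigl(1+\frac P{\sigma_b^2}\Bigr),\quad
R_s=C-\tfrac12\log\Bigl(1+\frac P{\sigma_e^2}\Bigr).
\end{equation}

Here $C(M,B,q)$ is the largest $R\leq C$ with $R\leq\Phi(R_s,C-R)$. In the converse, use differential entropies together with the bounds $\psi_n(\{j\})\leq C$ and $I(X_A;Y_A|Z_A)\leq n|A|R_s$. No limit of input distributions is needed. For achievability, draw the codebook from $N(0,P')$ with $P'<P$. The bound (\ref{soft}) is still exponentially small. Every index is uniform, so the power constraint concerns only the average over the codebook, and it holds with probability tending to one. Then let $P'\uparrow P$.

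As a numerical case take $P/\sigma_b^2=15$ and $P/\sigma_e^2=7$, so that $C=2$ and $R_s=1/2$. The capacity equals $2$ exactly when $q\geq4$. With one lost slot and no propagation it is as follows.
\begin{center}
\begin{tabular}{c|ccccc}
$M$&3&4&5&10&20\\\hline
$C(M,1,1)$&1&1.5&1.75&1.94&1.985
\end{tabular}
\end{center}

\subsection{Long Bursts}
For the same channel let $q=1$, and let the number $m=M-B$ of surviving slots be at most $B+1$. Then $d_1=\cdots=d_N=1$, and
\begin{equation}
C(M,B,1)=\min\left\{mR_s,\;C-\frac{C-R_s}{m}\right\}.
\end{equation}
In this range the loss of rate falls only as $1/m$. The quadratic law (\ref{law}) needs a window that is long compared with the burst.

\section{Conclusion}
We have found the capacity of a degraded wiretap channel with individually secret messages when the decoder has a finite window and must recover from a burst within a given time. If one input attains both $C$ and $R_s$, propagation over $C/R_s$ slots is necessary and sufficient for Shannon capacity, and shorter propagation costs a rate of order $1/M^2$. The exact capacity at finite $M$ for several scattered losses, and the capacity of non-degraded channels, are not determined here.

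\end{document}
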